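\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\DeclareMathOperator{\diag}{diag}
\newcommand{\MVM}{\mathrm{MVM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\let\phi=\varphi

\begin{document}

\title{A Short Proof of the Unimodality Criterion for the \\
  Multivariate von Mises Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Clustered angular data are often modelled by mixtures of
  multivariate von Mises distributions, and for this purpose one needs
  to know when a component has a single mode.  Mardia and Voss showed
  that it suffices for a certain matrix $P$, formed from the
  parameters, to be positive definite.  In this article we prove their
  result in a few lines, without using derivatives or eigenvalues.
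  The proof rests on the fact that the cosine has only one local
  maximum on the circle.  It also covers singular~$P$, and so leads to
  a criterion which is both necessary and sufficient.
\end{abstract}

\section{Introduction}

The shape of a protein can be recorded as a list of angles, and samples
of such lists tend to fall into clusters.  \citet{MKZTH12} describe
data of this kind by mixtures of multivariate von Mises distributions.
If each component is to stand for one cluster, its parameters must be
chosen so that it has only one mode.

For the bivariate model of \citet{SHD02}, the modes were determined by
\citet[theorem~3]{MTS07}.  In arbitrary dimension, a sufficient
condition for unimodality is the main result of
\citet[proposition~2.1]{MV14}.  Their proof, the only one we are aware
of, computes the gradient and the Hessian of the log-density and
substitutes the critical point equations into the Hessian.  Some
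critical points are then excluded by an eigenvalue bound, and the
others are treated by showing that an auxiliary matrix is non-singular.
The purpose of this article is to give a proof in which no critical
points need to be classified.

The distribution in question, $\MVM(\mu,\kappa,\Lambda)$, is due to
\citet{MHTS08}.  Its parameters are a point $\mu$ of the torus
$\T^p=(\R/2\pi\mathbb{Z})^p$, a vector $\kappa\in[0,\infty)^p$ and a
real symmetric $p\times p$ matrix $\Lambda=(\lambda_{ij})$ with zero
diagonal.  Writing $c_i(\theta)=\cos(\theta_i-\mu_i)$ and
$s_i(\theta)=\sin(\theta_i-\mu_i)$, its density $\phi$ on $\T^p$ is
proportional to $\exp(f)$, where
\begin{equation}\label{eq:f}
  f(\theta)
  = \kappa^\top c(\theta) + \frac12 s(\theta)^\top \Lambda s(\theta).
\end{equation}
The balance between the two terms is measured by the matrix
\begin{equation*}
  P = \diag(\kappa) - \Lambda.
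\end{equation*}

Our starting point is that $f$ is a sinusoid in each angle separately.
This is well known: it is the reason why each angle, given the others,
has a von Mises distribution \citep{MHTS08}.  The resulting description
of a maximum, in which each unit vector points along its vector of
coefficients, is also standard in optimisation over products of spheres
\citep[see \textit{e.g.}][]{WCK17}.  In section~\ref{S:high} we deduce
from it the result of Mardia and Voss, together with their corollary
about minima.  In section~\ref{S:low} we show that our slightly weaker
hypothesis cannot be weakened further.  None of the cited results is
assumed in the proofs.

\section{High Concentration}
\label{S:high}

In this section we prove the criterion.  The functions $\phi$ and $f$
have the same local and global extrema, so we work with~$f$.  Local
extrema are not required to be strict.

We need one fact from trigonometry.  If $(u,v)=r(\cos\alpha,\sin\alpha)$
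with $r>0$, then $u\cos t+v\sin t=r\cos(t-\alpha)$, and the only local
maximum of this function on the circle is $t=\alpha$.  Thus, if
$(u,v)\neq(0,0)$ and $t$ is a local maximum of $u\cos t+v\sin t$, then
\begin{equation}\label{eq:circle}
  (u,v) = r\,(\cos t,\sin t) \qquad\mbox{for some $r>0$.}
\end{equation}

\begin{proposition}\label{P:main}
  Suppose that $P$ is positive definite or, more generally, that $P$ is
  positive semi-definite and its diagonal entries
  $\kappa_1,\ldots,\kappa_p$ are strictly positive.  Then $\mu$ is the
  global maximum and the only local maximum of~$\phi$.
\end{proposition}

\begin{proof}
  Let $\theta$ be a local maximum of $f$, and put $c=c(\theta)$,
  $s=s(\theta)$ and $b=\Lambda s$.  As $\Lambda$ is symmetric with zero
  diagonal, $b_i$ does not involve $\theta_i$, and the terms
  of~\eqref{eq:f} which do involve $\theta_i$ add up to
  $\kappa_ic_i+b_is_i$.  Varying $\theta_i$ alone, we obtain
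  from~\eqref{eq:circle} that
  \begin{equation}\label{eq:align}
    (\kappa_i,b_i) = r_i\,(c_i,s_i) \qquad\mbox{for some $r_i>0$.}
  \end{equation}
  Therefore
  \begin{equation}\label{eq:sum}
    0 \leq s^\top P s
    = \sum_{i=1}^p \bigl(\kappa_is_i^2-b_is_i\bigr)
    = \sum_{i=1}^p r_i\,(c_i-1)\,s_i^2.
  \end{equation}
  Since $c_i=\kappa_i/r_i>0$, each term of the last sum is strictly
  negative unless $c_i=1$, when it is zero.  Hence $c_i=1$ for all $i$,
  that is, $\theta=\mu$.  Finally, $f$ has a global maximum because
  $\T^p$ is compact, and by the above this point is~$\mu$.
\end{proof}

The positive definite case is proposition~2.1 of \citet{MV14}.  The two
proofs have one relation in common: eliminating $r_i$
from~\eqref{eq:align} gives $b_i=\kappa_is_i/c_i$, which is their form
of the critical point equations, and they too combine this with the
positivity of~$P$.  The saving comes from the fact
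that~\eqref{eq:align} delivers this relation and the sign of $c_i$ at
once, so that the gradient, the Hessian and the eigenvalue bounds are
not needed.  The single line~\eqref{eq:sum} then replaces the auxiliary
matrix, and it does not require $P$ to be invertible.

The minima need no separate analysis.  The second half of the next
statement is corollary~2.2 of \citet{MV14}, obtained there by three
applications of Gershgorin's theorem.  We write $\theta+\pi$ for
$(\theta_1+\pi,\ldots,\theta_p+\pi)$.

\begin{corollary}\label{C:min}
  Suppose that all $\kappa_i$ are strictly positive and that both
  matrices $\diag(\kappa)\pm\Lambda$ are positive semi-definite.  Then
  $\phi$ has exactly two local extrema, the global maximum $\mu$ and
  the global minimum $\mu+\pi$.  In particular, this holds if
  $\kappa_i>\sum_j|\lambda_{ij}|$ for every~$i$.
\end{corollary}

\begin{proof}
  Proposition~\ref{P:main} gives the claim about maxima.  The function
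  \begin{equation}\label{eq:flip}
    -f(\theta+\pi)
    = \kappa^\top c(\theta)
      + \frac12 s(\theta)^\top(-\Lambda)s(\theta)
  \end{equation}
  is again of the form~\eqref{eq:f}, so the same proposition, applied
  to $-\Lambda$, gives the claim about minima.  If
  $\kappa_i>\sum_j|\lambda_{ij}|$ for every $i$, then all $\kappa_i$
  are strictly positive and every $x\in\R^p$ satisfies
  \begin{equation*}
    |x^\top\Lambda x|
    \leq \sum_{i,j}|\lambda_{ij}|\,\frac{x_i^2+x_j^2}{2}
    = \sum_i x_i^2\sum_j|\lambda_{ij}|
    \leq \sum_i\kappa_ix_i^2,
  \end{equation*}
  so both matrices are positive semi-definite.
\end{proof}

\section{Low Concentration}
\label{S:low}

We now turn to the parameters which proposition~\ref{P:main} leaves
out.  \citet{MV14} observe that $P$ is positive semi-definite whenever
$\mu$ is a maximum, and they use a symmetry of $f$ to rule out a single
maximum for $\kappa=0$.  A different symmetry, valid for every
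$\kappa$, gives a full converse.

\begin{proposition}\label{P:converse}
  The following statements are equivalent:
  \begin{enumerate}
  \item $P$ is positive semi-definite and all $\kappa_i$ are strictly
    positive.
  \item Exactly one point of $\T^p$ is a local maximum of $\phi$.
  \item Exactly one point of $\T^p$ is a global maximum of $\phi$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  The first statement implies the second by proposition~\ref{P:main},
  and the second implies the third by compactness.

  Let $\theta$ be the only global maximum.  The reflection
  $\theta\mapsto2\mu-\theta$ preserves $c$ and changes the sign of~$s$.
  It therefore preserves $f$ and must fix $\theta$, which forces
  $s(\theta)=0$.  Then $f(\theta)=\kappa^\top c(\theta)\leq f(\mu)$, and
  so $\theta=\mu$.  Adding $\pi$ to the $i$th coordinate of this point
  lowers $f$ by $2\kappa_i$, so uniqueness gives $\kappa_i>0$.  Finally,
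  for every $x\in\R^p$ we have
  \begin{equation*}
    0 \leq f(\mu)-f(\mu+tx) = \frac{t^2}{2}\,x^\top Px+O(t^4)
  \end{equation*}
  as $t\to0$, and hence $x^\top Px\geq0$.
\end{proof}

\medskip

\noindent
\textbf{Example} (exact thresholds).  Let $\kappa=(k,k,k)$ and
\begin{equation*}
  \Lambda = \begin{pmatrix}
    0 & -2 & 2 \\ -2 & 0 & 2 \\ 2 & 2 & 0
  \end{pmatrix}
  = 2\,(I-ww^\top),
  \qquad w=(1,1,-1)^\top.
\end{equation*}
\citet{MV14} use the case $k=3$ to show that a unimodal density need
not have its minimum at $\mu+\pi$.  The eigenvalues of $\Lambda$ are
$2$, $2$ and $-4$.  By proposition~\ref{P:converse}, the density has a
single local maximum if and only if $k\geq2$.  By the same proposition
and~\eqref{eq:flip}, it has a single local minimum if and only if
$k\geq4$.  For $k=2$ the density is unimodal although $P$ is singular.

\begin{thebibliography}{9}

\bibitem[Mardia and Voss(2014)]{MV14}
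K.~V. Mardia and J.~Voss.
\newblock Some fundamental properties of a multivariate von Mises
  distribution.
\newblock \emph{Communications in Statistics -- Theory and Methods},
  43(6):1132--1144, 2014.
\newblock Statement numbers refer to arXiv:1109.6042.

\bibitem[Mardia et~al.(2007)]{MTS07}
K.~V. Mardia, C.~C. Taylor, and G.~K. Subramaniam.
\newblock Protein bioinformatics and mixtures of bivariate von Mises
  distributions for angular data.
\newblock \emph{Biometrics}, 63(2):505--512, 2007.

\bibitem[Mardia et~al.(2008)]{MHTS08}
K.~V. Mardia, G.~Hughes, C.~C. Taylor, and H.~Singh.
\newblock A multivariate von Mises distribution with applications to
  bioinformatics.
\newblock \emph{Canadian Journal of Statistics}, 36(1):99--109, 2008.

\bibitem[Mardia et~al.(2012)]{MKZTH12}
K.~V. Mardia, J.~T. Kent, Z.~Zhang, C.~C. Taylor, and T.~Hamelryck.
\newblock Mixtures of concentrated multivariate sine distributions with
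  applications to bioinformatics.
\newblock \emph{Journal of Applied Statistics}, 39(11):2475--2492, 2012.

\bibitem[Singh et~al.(2002)]{SHD02}
H.~Singh, V.~Hnizdo, and E.~Demchuk.
\newblock Probabilistic model for two dependent circular variables.
\newblock \emph{Biometrika}, 89(3):719--723, 2002.

\bibitem[Wang et~al.(2017)]{WCK17}
P.-W. Wang, W.-C. Chang, and J.~Z. Kolter.
\newblock The Mixing method: low-rank coordinate descent for
  semidefinite programming with diagonal constraints.
\newblock arXiv:1706.00476, 2017.

\end{thebibliography}

\end{document}
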